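# The Best Greedy Constant of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

No basis of $L_p[0,1]$, $p\ne2$, is 1-greedy in the usual norm. We determine how close one can come. For real $L_p$, $1<p<\infty$, the infimum of the greedy constants of all semi-normalized bases is the best constant $\gamma_p$ in a martingale inequality, which we reduce to an extremal problem for elementary functions. If $p\ge4$ or $p\le4/3$, then $\gamma_p$ is Choi's constant, and the infimum is attained by a Haar system with very unbalanced splittings. For $p\neq2$ close to $2$, $\gamma_p$ is strictly larger than Choi's constant. For each $p$ and $\varepsilon>0$, such a system can also be made $(1+\varepsilon)$-quasi-greedy and $(3+\varepsilon)$-almost greedy.

## 1 Introduction

Let $(x_n)_{n=1}^\infty$ be a semi-normalized basis of a real Banach space $X$, with biorthogonal functionals $(x_n^*)$. For $A\subset\mathbb N$ finite put $P_Af=\sum_{n\in A}x_n^*(f)x_n$. The best $m$-term approximation error of $f\in X$ is
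$$\sigma_m(f)=\inf\Big\{\Big\|f-\sum_{n\in B}a_nx_n\Big\|:\ |B|=m,\ a_n\in\mathbb R\Big\}.$$
We call $A$ a *greedy set* of $f$ if $|x_n^*(f)|\ge|x_k^*(f)|$ whenever $n\in A$ and $k\notin A$. We write $\mathcal G_m(f)=P_Af$, where $A$ is a greedy set with $m$ elements. Our results do not depend on how ties are broken.

**Definition** The basis is *$C$-greedy* if $\|f-\mathcal G_m(f)\|\le C\sigma_m(f)$ for all $f$ and $m$. The least such $C$ is its *greedy constant*.

Konyagin and Temlyakov [14] showed that the greedy bases are the unconditional democratic ones, and Temlyakov [17] that the normalized Haar system is greedy in $L_p=L_p[0,1]$, $1<p<\infty$. For $p\neq2$ its greedy constant exceeds 1. This led Albiac and Wojtaszczyk [5] to characterize 1-greedy bases by suppression unconditionality with constant 1 together with a weak symmetry, Property A. They also began the search for better constants in $L_p$: after passing to the square function norm and to a lacunary subsystem of the Haar system, they obtained democracy constant $1+\varepsilon$.

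Later work has concentrated on changing the norm. The Haar system becomes $(1+\varepsilon)$-greedy [11], and even 1-greedy [2], under suitable renormings. We keep the norm in which the error is actually measured, and ask what the best *basis* can do.

Put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. Let $c_p$ be the supremum of the norms of the coordinate projections of the Haar system in $L_p$. Choi [8] identified $c_p$ as the best constant for martingale transforms with multipliers in $[0,1]$, and showed that
$$c_p=\frac p2+\frac12\log\frac{1+e^{-2}}2+O(1/p),\qquad p\to\infty .$$
Burkholder's inequality [6] gives $(p^*-1)/2\le c_p\le p^*/2$. By the reproducibility of the Haar system [15, 16], no basis of $L_p$ has greedy constant below $c_p$. In the other direction, Albiac, Ansorena and Berná [3] proved that the greedy constant of the Haar system is of order $p^*$, up to absolute factors.

By a *Haar projection* we mean a coordinate projection of the dyadic Haar system that annihilates the constants.

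**Definition** $\gamma_p$ is the least $C$ such that
$$\Big\|\int_0^1g+Pf\Big\|_p^p+\|Qg\|_p^p\le C^p\big(\|f\|_p^p+\|g\|_p^p\big)\tag{1}$$
for all $f,g\in L_p$ and all Haar projections $P,Q$.

The projections in (1) account for unconditionality. The transfer of the mean of $g$ to the other summand accounts for Property A.

**Theorem 1.1** *Let $1<p<\infty$, and give real $L_p$ its usual norm.*

*(i) Every semi-normalized basis of $L_p$ has greedy constant at least $\gamma_p$.*

*(ii) For every $C>\gamma_p$, $L_p$ has a normalized monotone basis which is $C$-greedy.*

*(iii) If $p^*\ge4$, then $\gamma_p=c_p$, and $L_p$ has a normalized monotone basis whose greedy constant is exactly $c_p$.*

*(iv) $\gamma_p=\gamma_{p'}$ and $\gamma_2=1$. For $p>2$, $\gamma_p$ is the least $C\geq1$ for which there are $\lambda,s>0$ with $\lambda\big(\frac{p-1}{p-2}\big)^{p-1}\le C^p$ and*
$$|u|^p-C^p|u-v|^p\le\lambda\,\beta(u,v/s),\qquad u,v\in\mathbb R,\tag{2}$$
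*where $\beta(u,v)=\max\{|u|,|v|\}^{p-2}\big(puv-(p-2)\max\{u^2,v^2\}\big)$.*

Thus for $p^*\ge4$ there is a best greedy basis, and its greedy constant is no larger than the suppression constant forced on every basis. We do not claim that the threshold 4 is sharp, and we do not settle whether the infimum is attained for $2<p^*<4$.

In Section 2 we express $\gamma_p$ through Burkholder's method of biconcave majorants.

In Section 3 we prove (i), and in Section 4 we construct the bases and prove (ii). They are general Haar systems, which were shown to be greedy by Kamont [13]. Making basis functions almost disjoint is also the idea behind the lacunary system of [5], and a change of basis was used for Besov spaces in [9]. Here the $n$-th splitting cuts off a proportion $\delta/n$ of an interval. This is small enough for almost disjointness, and large enough for the system to be complete.

In Section 5 we prove (iii) and (iv).

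Section 6 shows that, for $\delta$ small enough in terms of $p$, weaker forms of greediness hold with absolute constants.

Section 7 shows that the dyadic Haar system is not optimal for $p^*\ge4$, and that $\gamma_p>c_p$ for $p\ne2$ close to 2.

We follow the notation of [4]. From now on $\|\cdot\|$ is the norm of $L_p$, and integrals are over $[0,1]$ unless otherwise indicated. On $\mathbb R^2$ we use the norm $|(u,v)|=(|u|^p+|v|^p)^{1/p}$. A function $\Phi$ on $\mathbb R^2$ is *biconcave* if it is concave in each variable separately, and *homogeneous* if $\Phi(t\xi)=|t|^p\Phi(\xi)$ for all real $t$.

## 2 Preliminary Results

Fix $C\ge1$ and put
$$V(u,v)=|u|^p-C^p|u-v|^p,\qquad U(u,v)=\sup\big\{\|u+Pf\|^p-C^p\|u-v+f\|^p\big\},$$
the supremum being over all Haar projections $P$ and all $f$ of mean zero. The quantity in braces is $\int V(u+Pf,\,v-(I-P)f)$. The following facts are standard in Burkholder's method [6, 8].

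**Lemma 2.1** *$U$ is the least function $\mathbb R^2\to(-\infty,\infty]$ which majorizes $V$ and is midpoint concave in each variable. Moreover, $U(0,0)\le0$ if and only if $C\ge c_p$. In that case $U$ is finite, homogeneous, biconcave, locally Lipschitz, and nonpositive on the axes.*

Proof: Taking $f=0$ gives $U\ge V$. For midpoint concavity, place near-optimal choices for $(u\pm d,v)$, or for $(u,v\pm d)$, on the two halves of $[0,1]$. Then add the appropriate multiple of the first nonconstant Haar function, which $P$ keeps in the first case and annihilates in the second. Minimality follows by induction on the length of a finite Haar expansion of $f$.

In the definition of $c_p$ it suffices to use functions of mean zero, as one sees by placing copies of $f$ and $-f$ on the two halves of $[0,1]$. So $U(0,0)=0$ if $C\ge c_p$, and $U(0,0)=\infty$ otherwise. In the first case midpoint concavity and $U\ge V$ make $U$ finite on the axes, hence everywhere. Being locally bounded below, $U$ is biconcave, and finite biconcave functions are locally Lipschitz. Homogeneity is clear. On each axis $U$ is even and concave, and it vanishes at the origin. $\square$

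For $C\ge c_p$ put
$$M=\sup_vU(1,v)\in[1,\infty],\qquad \mu=-U(0,1)\in[0,C^p].$$

**Proposition 2.2** *Let $\theta>0$. The inequality*
$$\Big\|\theta\int g+Pf\Big\|^p+\|Qg\|^p\le C^p\big(\|f\|^p+\|g\|^p\big)\tag{3}$$
*holds for all $f,g,P,Q$ if and only if $C\ge c_p$ and $\theta^pM\le\mu$. It holds for the exponent $p$ if and only if it holds for $p'$.*

Proof: Taking $g=0$ in (3) gives $C\ge c_p$, so assume this. Since $P$ and $Q$ annihilate the constants, for $b\ne0$ we have
$$\sup_{f,P}\big(\|\theta b+Pf\|^p-C^p\|f\|^p\big)=\theta^p|b|^pM,\qquad \sup_{Q,\ \int g=b}\big(\|Qg\|^p-C^p\|g\|^p\big)=-\mu|b|^p.$$
This proves the first assertion, the case $\int g=0$ following by continuity. For the second, the adjoint of $(f,g)\mapsto(\theta\int g+Pf,\,Qg)$ is $(f,g)\mapsto(Pf,\,\theta\int f+Qg)$, which has the same form with the summands interchanged. $\square$

In particular $\gamma_p=\gamma_{p'}\geq c_p$, and $\gamma_2=1$ by orthogonality. Also,
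$$C\ge\gamma_p\iff C\ge c_p\ \text{ and }\ M\le\mu .\tag{4}$$
If $C>\gamma_p$, the triangle inequality gives (3) with $\theta=1+C-\gamma_p$, and therefore $M<\mu$.

## 3 The Lower Estimate

We first locate two almost disjoint vectors with coefficients $\pm1$, using the methods of Kadec and Pełczyński [12].

**Lemma 3.1** *Let $p\ne2$, let $(x_n)$ be a semi-normalized unconditional basis of $L_p$, and let $\varepsilon>0$. There are disjoint nonempty finite sets $A,B$ with $|A|=|B|$, vectors $a=\sum_{n\in A}\pm x_n$ and $b=\sum_{n\in B}\pm x_n$, and disjointly supported functions $a',b'$, such that*
$$\|a-a'\|+\|b-b'\|\le\varepsilon(\|a\|+\|b\|).$$

Proof: Let $(y_n)$ be a semi-normalized unconditional basis of $L_r$, $r>2$. Then $\|\sum t_ny_n\|_r$ is equivalent to $\|(\sum t_n^2y_n^2)^{1/2}\|_r$, which lies between $(\sum t_n^2\|y_n\|_2^2)^{1/2}$ and $(\sum t_n^2\|y_n\|_r^2)^{1/2}$. As $L_r$ is not isomorphic to $\ell_2$, a subsequence of $(y_n)$ tends to zero in $L_2$.

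If $p>2$, take $a=x_1$ and let $b$ be a late term of such a subsequence. The set $E=\{|b|>\eta\}$ has small measure, so $a'=a\chi_{E^c}$ and $b'=b\chi_E$ work for small $\eta$.

If $p<2$, choose $(n_j)$ with $x^*_{n_j}\to0$ in $L_2$. By the subsequence splitting lemma (see [4, §5.2]) we may assume that $x_{n_j}=d_j+e_j$, where the $d_j$ are disjointly supported and $(|e_j|^p)$ is uniformly integrable. Given $\tau>0$, each $e_j$ is the sum of a function bounded by a constant $K_\tau$ and a function of norm at most $\tau$. Hence $\int x_{n_j}^*e_j\to0$, and we may assume $\|d_j\|\ge c>0$.

For any set $J$ of $N$ indices, averaging over signs and using type $p$ gives signs with
$$\Big\|\sum_{j\in J}\pm e_j\Big\|\le K_\tau N^{1/2}+\tau N^{1/p},\qquad\text{whereas}\qquad\Big\|\sum_{j\in J}\pm d_j\Big\|\ge cN^{1/p}.$$
Take $\tau$ small, $N$ large, and two disjoint sets $J$. $\square$

Now let $(x_n)$ be a $C$-greedy basis of $L_p$.

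**Definition** A pair $(G,H)$ of finite linear combinations of the $x_n$ is *admissible* if there are disjoint finite sets $A,B$ with $|A|=|B|$ such that

- $|x_n^*(G)|\le1$ for all $n$;
- $x_n^*(G)=0$ and $|x_n^*(H)|=1$ for $n\in A$;
- $x_n^*(G)\,x_n^*(H)=0$ for $n\notin B$.

**Lemma 3.2** *$\int U(G,H)\le0$ for every admissible pair $(G,H)$.*

Proof: We begin with $V$ in place of $U$, adapting the derivation of Property A in [5]. Let $D=\{n\notin A\cup B:x_n^*(H)\ne0\}$ and $m=|A|+|D|$. For $t>1$ put
$$f=G+t\Big(\sum_{n\in D}x_n-P_AH\Big).$$
Then $f-\mathcal G_m(f)=G$. Moreover, $f$ differs from $G-H+(1-t)P_AH$ by a combination of the $m$ vectors $x_n$, $n\in B\cup D$. Letting $t\to1$ we get $\|G\|\le C\|G-H\|$, that is, $\int V(G,H)\le0$.

Let $\mathcal C$ be the class of functions $\Phi$ such that $\int\Phi(Z)\le0$ for all admissible $Z$, and
$$|\Phi(\xi)-\Phi(\zeta)|\le K(1+|\xi|+|\zeta|)^{p-1}|\xi-\zeta|$$
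for some $K$. Then $V\in\mathcal C$. We claim that if $\Phi\in\mathcal C$ and $d\in\mathbb R^2$ lies on an axis, then
$$\Phi^d(\xi)=\max\big\{\Phi(\xi),\ \tfrac12\big(\Phi(\xi+d)+\Phi(\xi-d)\big)\big\}$$
belongs to $\mathcal C$.

The Lipschitz condition is inherited. Fix an admissible $Z$, and let $n_0$ exceed all the indices involved in it. Split the set where $\Phi^d(Z)>\Phi(Z)$ into sets $E_1,\dots,E_l$ with $|d|\,|E_i|^{1/p}\sup_n\|x_n^*\|\le1$. If $(r_j)$ are the Rademacher functions, then $(r_j\chi_{E_i})_j$ is weakly null. So, given $\varepsilon>0$, we can choose $j_1,n_1,\dots,j_l,n_l$ successively so that $y_i=P_{(n_{i-1},n_i]}(r_{j_i}\chi_{E_i})$ is within $\varepsilon$ of $r_{j_i}\chi_{E_i}$, and
$$\Big|\int_{E_i}r_{j_i}\big(\Phi(Z+d)-\Phi(Z-d)\big)\Big|<\varepsilon .$$
The pair $Z+d\sum y_i$ is admissible, since only one component has received new coefficients and these are bounded by 1. With $r=\sum r_{j_i}\chi_{E_i}$ we have
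$$\Big|\int\Phi(Z+dr)-\int\Phi^d(Z)\Big|\le l\varepsilon,\qquad\Big\|r-\sum y_i\Big\|\le l\varepsilon .$$
Since $Z\mapsto\int\Phi(Z)$ is Lipschitz on bounded sets, the claim follows on letting $\varepsilon\to0$.

Let $(d_j)$ list every rational point of the axes infinitely often. Put $\Phi_0=V$ and $\Phi_j=\Phi_{j-1}^{d_j}$, and let $\Phi_\infty$ be the increasing limit. For every $j$ we have
$$\Phi_\infty(\xi)\ge\tfrac12\big(\Phi_j(\xi+d)+\Phi_j(\xi-d)\big)$$
for rational $d$ on the axes, hence for all $d$ on the axes by continuity of $\Phi_j$. So $\Phi_\infty$ is midpoint concave in each variable, and $\Phi_\infty\ge U$ by Lemma 2.1. Monotone convergence finishes the proof. $\square$

Proof of Theorem 1.1(i): We may assume that $p\neq2$ and that the basis is $C$-greedy, hence unconditional. Lemma 3.2 for the pair $(0,0)$ gives $C\ge c_p$.

Fix $v\in\mathbb R$ and take $a,b$ from Lemma 3.1, named so that $\|a\|\le\|b\|$. The pair $(b,a+vb)$ is admissible. By disjointness and homogeneity,
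$$\int U(b',a'+vb')=U(1,v)\|b'\|^p-\mu\|a'\|^p .$$
Divide by $\|b\|^p$ and let $\varepsilon\to0$. Since $U$ is homogeneous and locally Lipschitz, Lemma 3.2 yields $U(1,v)\le\mu$. Thus $M\le\mu$, and $C\ge\gamma_p$ by (4). $\square$

## 4 Unbalanced Haar Systems

Fix $0<\delta\le1$. We define partitions $\mathcal P_n$ of $[0,1)$ into $n$ intervals, starting from $\mathcal P_1=\{[0,1)\}$. For $n\ge2$ let $I_n$ be a longest interval of $\mathcal P_{n-1}$, and let $E_n$ be its left part of length
$$|E_n|=\frac\delta n\,|I_n|.$$
We obtain $\mathcal P_n$ by splitting $I_n$ into $E_n$ and $I_n\setminus E_n$. Put $h_1=1$ and, for $n\geq2$,
$$h_n=\frac{\chi_{E_n}-t_n\chi_{I_n\setminus E_n}}{(1+t_n^{p-1})^{1/p}\,|E_n|^{1/p}},\qquad t_n=\frac{\delta}{n-\delta}.$$
These functions form a normalized martingale difference sequence, and $h_1,\dots,h_n$ span the step functions of $\mathcal P_n$.

The mesh of $\mathcal P_n$ tends to zero. Otherwise $|I_n|\ge\ell>0$ for all $n$. For large $n$ we have $|E_n|<\ell$, so the total length of the intervals of length at least $\ell$ drops by at least $\delta\ell/n$ at step $n$. This contradicts $\sum1/n=\infty$.

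Hence $(h_n)$ is a monotone basis of $L_p$. We write $F_n$ for the $n$-th partial sum of the expansion of a function $F$, with $F_0=0$, and use the same notation for pairs of functions.

**Lemma 4.1** *Let $\Phi:\mathbb R^2\to\mathbb R$ be homogeneous and locally Lipschitz, and let $\tau>0$. There are $K,\delta_0>0$ such that, whenever $\delta\le\delta_0$, every pair $Z=\sum z_nh_n$, $z_n\in\mathbb R^2$, satisfies*
$$\Big|\int\Phi(Z_n)-\int\Phi(Z_{n-1})-\Phi(z_n)\Big|\le\tau|z_n|^p+K\frac\delta n\int|Z_{n-1}|^p,\qquad n\geq1 .$$

Proof: For $n=1$ the left side vanishes. Let $n\ge2$, $t=t_n$ and $w=(1+t^{p-1})^{-1/p}z_n$. Let $\xi$ be $|E_n|^{1/p}$ times the constant value of $Z_{n-1}$ on $I_n$. Then $|\xi|^p\le\frac\delta n\int|Z_{n-1}|^p$. Since $|I_n\setminus E_n|=|E_n|/t$,
$$\int\Phi(Z_n)-\int\Phi(Z_{n-1})=\Phi(\xi+w)-\Phi(\xi)+\frac{\Phi(\xi-tw)-\Phi(\xi)}t .$$
There is $L$ such that $|\Phi(\zeta+\eta)-\Phi(\zeta)|\le L(|\zeta|^{p-1}+|\eta|^{p-1})|\eta|$ for all $\zeta,\eta$. Also $\Phi(z_n)=(1+t^{p-1})\Phi(w)$. So the quantity to be estimated is at most
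$$L\big(|w|^{p-1}|\xi|+2|\xi|^p+|\xi|^{p-1}|w|+2t^{p-1}|w|^p\big).$$
As $|w|\le|z_n|$ and $t\le\delta$, Young's inequality gives the result. $\square$

**Lemma 4.2** *Let $0<\varepsilon<1$. If $\delta$ is small enough, the following hold for every finite set $A$.*

*(i) $\|\sum_{n\in A}a_nh_n\|^p\le(1+\varepsilon)|A|$ whenever all $|a_n|\le1$.*

*(ii) $\|F\|^p\ge(1-\varepsilon)|A|$ whenever $|h_n^*(F)|\ge1$ for all $n\in A$.*

Proof: Apply Lemma 4.1 with $\Phi(u,v)=|u|^p$ and $\tau=\varepsilon/2$, and assume $K\delta\le\varepsilon/4$.

(i) Let $G$ be the sum. If $\|G_{n-1}\|^p\le2n$, then the $n$-th step increases the $p$-th power of the norm by at most $1+\varepsilon$ when $n\in A$, and not at all otherwise. By induction, $\|G_n\|^p\le(1+\varepsilon)|A\cap[1,n]|$.

(ii) Let $N\geq 0$ be the largest integer with $\|F_N\|^p\ge N$. For $n>N$ we have $\|F_{n-1}\|^p\le\|F_n\|^p<n$. So each $n\in A$ with $n>N$ increases $\|F_n\|^p$ by at least $1-\varepsilon$. Therefore $\|F\|^p\ge N+(1-\varepsilon)|A\cap(N,\infty)|\geq(1-\varepsilon)|A|$. $\square$

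The next result has no loss in the constant, which is what allows the infimum to be attained.

**Theorem 4.3** *Suppose that $C\ge c_p$ and $M<\mu$. Then $(h_n)$ is $C$-greedy for all sufficiently small $\delta$.*

Proof: We first fix the constants. Put $\rho=(\mu-M)/4$. By homogeneity and continuity there is $K_1>0$ such that
$$U(u,v)\le K_1|u|^p-\tfrac\mu2|v|^p .\tag{5}$$
We also have $U(u,v)\le M|u|^p$. Taking a convex combination of these two bounds, with small weight on (5), we find $0<\tau\le\rho$ such that
$$U(u,v)+\tau|(u,v)|^p\le M+\rho\qquad\text{if }|u|\le1 .\tag{6}$$
Since $U(0,v)=-\mu|v|^p$, we have as well
$$U(0,v)+\tau|v|^p\le-\mu+\rho\qquad\text{if }|v|\ge1 .\tag{7}$$
Let $K$ be given by Lemma 4.1 for $U$ and $\tau$, and put $\Lambda=2+4K_1/\mu$. Take $\delta$ so small that Lemmas 4.1 and 4.2 apply and $K(2+\Lambda)\delta\le\rho$.

Let $A_0$ be a greedy set of $f$, and let $y$ be a combination of the $h_n$, $n\in B_0$, where $|A_0|=|B_0|=m$. Put
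$$G=f-P_{A_0}f,\qquad H=y-P_{A_0}f,\qquad Z=(G,H)=\sum_n(u_n,v_n)h_n .$$
Then $G-H=f-y$. Thus $\|f-P_{A_0}f\|^p-C^p\|f-y\|^p=\int V(Z)$, and it suffices to prove that $\int U(Z)\le0$.

We may assume that $\min_{n\in A_0}|h_n^*(f)|=1$, since the case where this minimum vanishes is trivial. Let $A=A_0\setminus B_0$, $B=B_0\setminus A_0$ and $k=|A|=|B|$. Then:

- $|u_n|\le1$ for all $n$, so that $\|G_n\|^p\le2n$ by Lemma 4.2;
- $u_n=0$ and $|v_n|\ge1$ for $n\in A$;
- $u_nv_n=0$ for $n\notin B$.

Let $N\ge0$ be the largest integer with $\|H_N\|^p\ge\Lambda N$. By (5),
$$\int U(Z_N)\le2K_1N-\tfrac\mu2\Lambda N=-\mu N .$$
For $n>N$ we have $\int|Z_{n-1}|^p\le(2+\Lambda)n$, so the last term in Lemma 4.1 is at most $\rho$. Put $\Delta_n=\int U(Z_n)-\int U(Z_{n-1})$. By (6) and (7), for $n>N$,
$$\Delta_n\le M+2\rho\quad(n\in B),\qquad\Delta_n\le-\mu+2\rho\quad(n\in A).$$
For all other $n$ the increment of $Z$ is parallel to an axis, so $\Delta_n\le0$ by biconcavity. For $n=1$ this holds because $U\le0$ on the axes.

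Summing, and using $N+|A\cap(N,\infty)|\ge k$, we obtain
$$\int U(Z)\le-\mu N-(\mu-2\rho)|A\cap(N,\infty)|+k(M+2\rho)\le k(M-\mu+4\rho)=0 .\qquad\square$$

Since $M<\mu$ whenever $C>\gamma_p$, this proves Theorem 1.1(ii).

## 5 The Constant $\gamma_p$

Throughout this section $p>2$, unless stated otherwise, and $q=(p-1)/(p-2)$. Up to a factor and a linear change of variables, $\beta$ is Burkholder's function [7]. It is symmetric and homogeneous, and
$$\beta(1,v)=\begin{cases}pv-(p-2),&|v|\le1,\\ |v|^{p-2}\big(pv-(p-2)v^2\big),&|v|\ge1 .\end{cases}$$
It follows that $\beta$ is biconcave, and $C^1$ off the line $u=-v$, along which it has a corner. The function $\beta(1,\cdot)$ is positive exactly on $\big(\frac{p-2}p,\frac p{p-2}\big)$, and its maximum is $\beta(1,q)=q^{p-1}$.

Call a pair of positive numbers $(\lambda,s)$ *feasible* if it satisfies (2). For such a pair Lemma 2.1 gives $U(u,v)\le\lambda\beta(u,v/s)$. Hence $C\ge c_p$ and $M\le\lambda q^{p-1}$.

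**Lemma 5.1** *If $C\ge c_p$, there is a feasible pair with $\lambda q^{p-1}=M$.*

Proof: Put $w(v)=U(1,v)$. It is concave, with $w(0)\le0$ and $w(1)\ge1$. If $\mu=0$, concavity gives $U(u,1)\ge u$ on $[0,1]$. Then $w(v)\ge v^{p-1}$ for $v\ge1$, which is impossible. So $\mu>0$, $w(v)\to-\infty$ as $v\to\infty$, and $w$ attains its maximum $M$ at some $v_0>0$.

The concave function $U(\cdot,v_0)$ lies below $M|u|^p$ and touches it at $u=1$. So it lies below the tangent at that point. By homogeneity,
$$U(u,v)\le L(u,v):=M(v/v_0)^{p-1}\big(pu-(p-1)v/v_0\big),\qquad v>0 .$$
Put $s=v_0/q$ and $\lambda=M/q^{p-1}$. Then $L(u,v)=\lambda\beta(u,v/s)$ for $v\ge s|u|$. It remains to show that $V(1,v)\le\ell(v)$ for $|v|\le s$, where $\ell$ is the tangent to $L(1,\cdot)$ at $s$.

Let $v_1$ be the least point of $[s,v_0]$ at which $w=L(1,\cdot)$. If $v_1=s$, concavity gives $w\le\ell$ and we are done. So assume $v_1>s$, and put $u_1=1/v_1$. Then $U(u,1)<L(u,1)$ for $u_1<u\le1/s$.

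We claim that $U(u_1,1)=V(u_1,1)$. Otherwise choose $J=[u_1-\eta,u_1+\eta]\subset(0,1/s)$ on which $L(\cdot,1)>V(\cdot,1)$. On the sector $\Gamma=\{v>0,\ u/v\in J\}$ we have $L_{vv}<0$. So for small $\varepsilon>0$ the function
$$L^\varepsilon(u,v)=L(u,v)-\varepsilon v^{p-1}\big(u-(u_1-\eta/2)v\big)$$
is biconcave on $\Gamma$, exceeds $V$ on $\Gamma$, and exceeds $U$ on both edges of $\Gamma$. Replacing $U$ by $\min\{U,L^\varepsilon\}$ on $\Gamma$ gives a biconcave majorant of $V$ which is smaller than $U$ at $(u_1,1)$. This contradicts Lemma 2.1 and proves the claim.

Thus $V$ touches $L$ from below at $(1,v_1)$. Since $v_1\le v_0$, we get $V_v(1,v_1)=L_v(1,v_1)\ge0$, whence $v_1\le1$ and $u_1\ge1$. The function $R(u)=L(u,1)-V(u,1)$ satisfies $R(u_1)=R'(u_1)=0\le R''(u_1)$. For $u\ge1$ we have $R''(u)=u^{p-2}\omega(u)$, where
$$\omega(u)=p(p-1)\big(C^p(1-1/u)^{p-2}-1\big)$$
is increasing. By Taylor's formula,
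$$u^{-p}R(u)=\int_{u_1/u}^1(1-x)x^{p-2}\omega(ux)\,dx ,$$
which is nonnegative and nondecreasing for $u\ge u_1$. In other words, $(L-V)(1,v)$ is nonnegative and nonincreasing on $(0,v_1]$.

The convex function $\ell-V(1,\cdot)$ therefore has a nonnegative value and a nonpositive derivative at $s$. So it is nonnegative on $(-\infty,s]$. $\square$

**Lemma 5.2** *Suppose that $C\ge c_p$ and $M\le C^p$. Then either $M<\mu$ or $\mu=C^p$.*

Proof: Take $(\lambda,s)$ from Lemma 5.1, and note that $\lambda$ is minimal among feasible pairs. Put $b(u,v)=\lambda\beta(u,v/s)$ and $v_0=qs$. If $v_0<1$, then
$$\mu\ge-b(0,1)=(p-1)Mv_0^{-p}>M .$$
So assume $v_0\ge1$.

Call a nonzero point where $b=V$ a *contact*. There is no contact on the line where $b$ has a corner, and at every contact $b$ and $V$ have the same gradient. Up to a scalar factor, a contact has one of two forms.

- It is $(1,v)$ with $|v|<s$. Then $V_v(1,v)=p\lambda/s$. Since $\lambda\le C^pq^{1-p}<C^ps$, this forces $0<v<1$.
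- It is $(u,1)$ with $-1/s<u\le1/s$. Then $V_u(u,1)=pMv_0^{1-p}\le pC^p$. Since $V_u(u,1)>pC^p$ for $u<0$, this forces $u\ge0$.

So, up to sign, all contacts lie in the quadrant $\{u\ge0,\ v>0\}$.

The function $V$ is concave in $v$ everywhere, and $V_{uu}>0$ exactly on the double sector
$$\mathcal K=\{|u|^{p-2}>C^p|u-v|^{p-2}\}$$
around the diagonal. There is no contact in $\mathcal K$, because $b$ is concave in $u$.

In the quadrant there are contacts on both sides of the diagonal. Indeed, at such a contact $\partial b/\partial s=-(v/s)V_v$ has the sign of $v-u$. If this sign were the same at all contacts, a small change of $s$ would make $b>V$ on the whole unit circle. We could then decrease $\lambda$, contrary to its minimality.

Choose one contact ray on each side of the diagonal. Define $\widetilde U=b$ on the sector between them and on its reflection through the origin, and $\widetilde U=V$ elsewhere. The gradients match along the rays, and the two sectors cover $\mathcal K$. So $\widetilde U$ is a biconcave majorant of $V$. Hence $-\mu\le\widetilde U(0,1)=V(0,1)=-C^p$. $\square$

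Proof of Theorem 1.1(iv): Since $\mu\le C^p$, Lemma 5.2 shows that $M\le\mu$ if and only if $M\le C^p$. Now combine (4) with Lemma 5.1 and the observation preceding it. The other assertions were proved in Section 2. $\square$

Proof of Theorem 1.1(iii): Let $p\ge4$ and $C=c_p\le p/2$. Take $(\lambda,s)$ from Lemma 5.1. Since $V(1,v)>0$ for $|v-1|<1/C$, we have
$$s\,\frac{p-2}p\le1-\frac1C\le\frac{p-2}p,$$
so $s\le1$. Evaluate (2) at $(u,1)$ with $u=\frac{p-3}{p-1}$. As $pu-(p-2)=-\frac2{p-1}$,
$$-C^p\Big(\frac2{p-1}\Big)^p<V(u,1)\le\lambda s^{1-p}\Big(pu-\frac{p-2}s\Big)\le-\frac{2\lambda}{p-1}.$$
Therefore
$$M=\lambda q^{p-1}<C^p\Big(\frac2{p-2}\Big)^{p-1}\le C^p ,$$
and $M<\mu$ by Lemma 5.2.

Consequently (3) holds with $C=c_p$ and some $\theta>1$. By Proposition 2.2 the same is true for the exponent $p'$, and $c_{p'}=c_p$. So $M<\mu$ for $C=c_p$ whenever $p^*\ge4$. Then $\gamma_p=c_p$ by (4), and Theorem 4.3 provides a $c_p$-greedy basis. By part (i), its greedy constant is not smaller than $c_p$. $\square$

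## 6 Weaker Forms of Greediness

Theorem 1.1 shows that the greedy constant must grow like $p^*/2$. This loss disappears if we compare only with coordinate projections, or if we optimize the coefficients after the greedy set has been chosen. Put $\tilde\sigma_m(f)=\inf_{|B|\le m}\|f-P_Bf\|$.

**Theorem 6.1** *Let $1<p<\infty$ and $\varepsilon>0$. If $\delta$ is small enough, depending on $p$ and $\varepsilon$, the basis $(h_n)$ has the following properties. Here $A$ is any finite set, $f\in L_p$, and $A_0$ is any greedy set of $f$ with $m$ elements.*

*(i) $(1-\varepsilon)|A|^{1/p}\le\|\sum_{n\in A}\pm h_n\|\le(1+\varepsilon)|A|^{1/p}$.*

*(ii) $\|P_{A_0}f\|\le(1+\varepsilon)\|f\|$.*

*(iii) $\|f-P_{A_0}f\|\le(3+\varepsilon)\tilde\sigma_m(f)$.*

*(iv) $\operatorname{dist}\big(f,[h_n:n\in A_0]\big)\le(4+\varepsilon)\sigma_m(f)$.*

Part (i) improves on the lacunary system of [5], since the system is complete and the norm is the usual one. For $p\ne2$ no basis satisfies (ii) with $\varepsilon=0$: by [1] it would have suppression constant 1, while $c_p>1$.

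Proof: Part (i) is contained in Lemma 4.2. For the remaining parts we may assume $\min_{n\in A_0}|h_n^*(f)|=1$.

(ii) Put $H=P_{A_0}f$, so that $\|f_n-H_n\|^p\le2n$. Fix $\Lambda\ge2$, and let $N\geq0$ be the largest integer with $\|f_N\|^p\ge\Lambda N$. Then
$$\|H_N\|\le\big(1+(2/\Lambda)^{1/p}\big)\|f_N\|.$$
For $n>N$, both $\|f_{n-1}\|^p$ and $\|H_{n-1}\|^p$ are at most $2^p\Lambda n$. If moreover $n\in A_0$, Lemma 4.1 shows that the increments of $\|f_n\|^p$ and of $\|H_n\|^p$ both lie between the numbers
$$(1\pm(\tau+2^pK\Lambda\delta))\,|h_n^*(f)|^p .$$
If $n\notin A_0$, then $H_n$ does not change and $\|f_n\|$ does not decrease. Taking $\Lambda$ large, $\tau$ small, and then $\delta$ small, we get (ii).

Below, $o(1)$ denotes a quantity which tends to zero with $\delta$, uniformly in $f$ and $m$. Let $|B_0|\le m$, $A=A_0\setminus B_0$ and $B=B_0\setminus A_0$, so that $|B|\le|A|$. Let $F=f-y$, where $y\in[h_n:n\in B_0]$. The coefficients of $F$ on $A$ have modulus at least 1. By Lemma 4.2,
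$$\Big\|\sum_{n\in B}a_nh_n\Big\|\le(1+o(1))\max_n|a_n|\,\|F\| .\tag{8}$$

(iii) Take $y=P_{B_0}f$. Then $A$ is a greedy set of $F$, and $f-P_{A_0}f=F-P_AF+P_Bf$. Apply (ii) and (8).

(iv) We use the truncation argument of Dilworth, Kalton and Kutzarova [10]. Let $T$ be obtained from $F$ by replacing each coefficient of modulus greater than 1 by its sign. Then
$$T=F-\int_0^1P_{D(x)}F\,dx,\qquad D(x)=\{n:|h_n^*(F)|>1/x\}.$$
By (ii), $\|T\|\le(2+o(1))\|F\|$. The function $T+P_B(f-T)$ has the same coefficients as $f$ outside $A_0$. The coefficients of $P_B(f-T)$ are bounded by 2. So (8) shows that the distance in (iv) is at most $(4+o(1))\|F\|$. $\square$

## 7 Examples

### 7.1 The dyadic Haar system is not optimal for $p^*\ge4$

By [3, Proposition 1.2], the greedy constant of the normalized dyadic Haar system is at least
$$d_p=\frac{2^{1-1/p^*}-1}{2^{1/p^*}-1}.$$
For $p^*\ge4$ the numerator exceeds $0.68$. By convexity, the denominator is at most $4(2^{1/4}-1)/p^*<0.76/p^*$. Hence $d_p>0.89\,p^*$, whereas the best greedy constant is $\gamma_p=c_p\le p^*/2$.

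### 7.2 Near $p=2$ the best greedy constant exceeds Choi's constant

By duality we may assume $p=2+\eta$ with $\eta>0$. For $C=\gamma_p$ we have
$$C^p\ge M\ge U(1,1)\ge\tfrac12\big(V(2,1)+V(0,1)\big)=2^{p-1}-C^p .$$
Therefore $\gamma_p^p\ge2^\eta\geq1+\eta\log2$. We show that, in contrast, $c_p^p=1+o(\eta)$.

Fix $\kappa>0$ and put $C^p=1+\kappa\eta$. For $2\le p\le9/4$, the derivative of $|u|^p-|u-1|^p$ with respect to $p$ is bounded in modulus by $K(1+|u|)^{3/2}$, with $K$ absolute. Hence there is $D>0$, depending only on $\kappa$, such that
$$V(u,1)\le2u-1+\eta\big(K(1+|u|)^{3/2}-\kappa|u-1|^p\big)\le2u-1+D\eta,\qquad u\in\mathbb R .$$
For small $\eta$ put
$$s=\frac{2\eta}{p(1-D\eta)},\qquad\lambda=\frac{2s^{p-1}}p .$$
Then $\lambda\beta(u,1/s)=2u-1+D\eta$ for $|u|\le1/s$, so (2) holds where $|v|\ge s|u|$.

For $|v|\le s$, since $s=O(\eta)$, $\lambda=O(\eta)$ and $s^\eta\to1$,
$$\lambda\beta(1,v/s)=2s^\eta v-\lambda\eta=2v+o(\eta),\qquad V(1,v)=2v-\kappa\eta+O(\eta^2).$$
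So $(\lambda,s)$ is feasible for small $\eta$, and $c_p^p\le1+\kappa\eta$. Taking $\kappa<\log2$, we conclude that $\gamma_p>c_p$ for all $p\ne2$ sufficiently close to 2.
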